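\documentclass[12pt]{article}

\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{On the Acceleration of Arrow--Hurwicz and Primal-Dual Incremental Aggregated Gradient Algorithms without Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that primal-dual methods can be accelerated without extrapolation, even when their gradients are outdated. First, we prove that the Arrow--Hurwicz method with the accelerated stepsizes of Chambolle and Pock has an $O(1/N^2)$ ergodic primal-dual gap if the primal function is strongly convex and $\sigma\tau\|K\|^2<2$. This variant was tested in 2011, and to our knowledge no such rate was known for it. The result also holds for harmonic primal stepsizes, for which we show that the constant $2$ is sharp. Then we treat incremental aggregated gradients with arbitrary delays bounded by $T$. Under a single stepsize condition, the gap is $O((T+1)/N)$ for convex problems and $O((T+1)^2/N^2)$ when the sum of the components is strongly convex. The convergence is linear when the dual term is strongly convex too. This stepsize condition is necessary up to an absolute constant.
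\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point problem
\begin{align}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\cL(x,y):=f(x)+\ip{Kx}{y}-h^\ast(y),\label{problem}
\end{align}
with convex $f,h^\ast$ and a matrix $K\in\R^{d_2\times d_1}$. When $f=\sum_{i=1}^Mf_i$, it is the primal-dual form of the regularized model
\begin{align*}
\min_x\ \sum_{i=1}^Mf_i(x)+h(Kx).
\end{align*}

For $K=I$ and large $M$, the proximal incremental aggregated gradient (PIAG) method saves work by reusing old component gradients \cite{aytekin,vanli}. Zhou, Peng and Wang \cite{zpw} carried this idea over to \eqref{problem}. Their method, PD-PIAG, alternates a primal step along the aggregated gradient with a proximal dual step. Let $\sigma,\tau$ be the primal and dual stepsizes, $T$ the largest delay and $L$ the sum of the smoothness constants. If the primal step uses the extrapolated point $2y_k-y_{k-1}$, they obtain an $O(1/N)$ gap after $N$ iterations under
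\begin{align}
\sqrt{\sigma\tau}\|K\|+\sigma L(T+1)^2<1.\label{old}
\end{align}
Without extrapolation, their proof needs $f$ to be $\delta$-strongly convex, $\tau\|K\|^2\le\delta$ and $\sigma L(T+1)^2<1$, and the rate is still $O(1/N)$. The delayed primal-dual methods of \cite{latafat} also rely on strong convexity.

The iteration without extrapolation is the Arrow--Hurwicz (AH) method \cite{ahu,nedic}. Zhu and Chan \cite{zhuchan} found that it is very fast in image restoration if the dual stepsize grows linearly and the primal stepsize decays accordingly. Chambolle and Pock \cite{cp11,cp16} proved that stepsizes of this type give the rate $O(1/N^2)$ for strongly convex $f$, provided that extrapolation is used. This order is optimal \cite{ouyangxu}. In \cite{cp11} they also ran their stepsize rule with the extrapolation switched off. The resulting method, called AHMOD there, performed very well but had no matching guarantee. The usual analysis of AH absorbs a cross term into the strong convexity of $f$ \cite{hyy,zpw}. This caps the dual stepsize and so excludes acceleration. Bonettini and Ruggiero \cite{bonettini} allow growing dual stepsizes and prove convergence, but not an accelerated rate.

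There has been recent progress for constant stepsizes and no delay. An ergodic $O(1/N)$ rate for AH is known for unconstrained bilinear games \cite{bailey} and for matrix games \cite{nan25,nan26}, and it is reported in \cite{longtails} for Lipschitz terms on bounded domains. Small positive extrapolation parameters are treated in \cite{upadhyaya}. These results cover neither accelerated stepsizes nor outdated gradients.

\textbf{Contributions. }We prove that AH with accelerated stepsizes attains the rate $O(1/N^2)$ when $\sigma\tau\|K\|^2<2$ (Theorem \ref{thm:ah}). No smoothness or boundedness is assumed, and the constant does not depend on the dimension. For PD-PIAG without extrapolation, we show that the condition
\begin{align}
(T+1)\left(\sqrt{\sigma\tau}\|K\|+\sigma L\right)\le c,\label{cond}
\end{align}
with an absolute constant $c>0$, gives the following bounds (Theorems \ref{thm:delay} and \ref{thm:linear}). Here $R_x,R_y$ are primal and dual radii.
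\begin{center}
\begin{tabular}{ll}
\hline
Assumption & Guarantee, up to an absolute factor\\
\hline
$f$, $h^\ast$ convex & gap $(T+1)(LR_x^2+\|K\|R_xR_y)/N$\\[2pt]
$f$ $\delta$-strongly convex & gap $(T+1)^2(L^2R_x^2+\|K\|^2R_y^2)/(\delta N^2)$\\[2pt]
also $h^\ast$ $\gamma$-strongly convex & $(T+1)\big(L/\delta+\|K\|/\sqrt{\delta\gamma}\big)\log(1/\varepsilon)$ iterations\\
\hline
\end{tabular}
\end{center}
These are the bounds of the extrapolated full-gradient method \cite{cp16} with $N$ replaced by $N/(T+1)$. Theorem \ref{thm:sharp} shows that the constant $2$ and both terms of \eqref{cond} are needed.

The proofs compare each subgradient with all earlier and later iterates, and they combine these comparisons in the frequency domain. This is the idea of Zames--Falb multipliers \cite{zamesfalb,megretski}, which were applied to optimization in \cite{lessard}. To handle delays, we view the points at which a component was evaluated as irregular samples of an almost band-limited sequence. We then adapt the Neumann series reconstruction of sampling theory \cite{groechenig}.

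\section{Notations, Preliminaries and Algorithms}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\partial G$ for the subdifferential, $\prox_G(v):=\arg\min_u\{G(u)+\frac12\|u-v\|^2\}$ and $t_+:=\max\{t,0\}$. For sequences indexed by $\mathbb Z$, we put
\begin{align*}
\Delta v_k:=v_k-v_{k-1},\qquad (p*v)_k:=\sum_jp_jv_{k-j},\qquad \widehat v(\omega):=\sum_kv_ke^{-\ii k\omega},
\end{align*}
and we denote the $\ell^1$ and $\ell^2$ norms by $\|v\|_1$ and $\|v\|_2$. The symbol of $\Delta$ is $\widehat\Delta(\omega):=1-e^{-\ii\omega}$, so $|\widehat\Delta(\omega)|=2|\sin(\omega/2)|$. Integrals in $\omega$ are over $[-\pi,\pi]$ unless stated otherwise.

\subsection{Saddle points and the primal-dual gap}
A pair $(x^\star,y^\star)$ is a saddle point of $\cL$ exactly when $-K^Ty^\star\in\partial f(x^\star)$ and $Kx^\star\in\partial h^\ast(y^\star)$. We fix one such pair. For a bounded set $B_1\times B_2$ containing it, the partial primal-dual gap \cite{cp11} is
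\begin{align*}
\mathcal G_{B_1\times B_2}(x,y):=\sup_{y'\in B_2}\cL(x,y')-\inf_{x'\in B_1}\cL(x',y).
\end{align*}
Given initial stepsizes $\sigma,\tau>0$, we use
\begin{align*}
\eta:=\sqrt{\sigma\tau}\|K\|,\qquad V(x,y):=\frac{\|x-x^\star\|^2}{\sigma}+\frac{\|y-y^\star\|^2}{\tau},\qquad V_0:=V(x_0,y_0).
\end{align*}

\subsection{Assumptions}
Each result below uses some of the following assumptions.
\begin{enumerate}
\item[A1] $f$ and $h^\ast$ are proper, closed and convex, and $\cL$ has a saddle point.
\item[A2] $f=\sum_{i=1}^Mf_i$, where $f_i$ is convex and has an $L_i$-Lipschitz gradient, $L_i>0$. We put $L:=\sum_iL_i$.
\item[A3] The gradient of $f_i$ used to compute $x_k$ was evaluated at $x_{t_i(k)}$, where
\begin{align*}
k-1-T\le t_i(k)\le k-1 .
\end{align*}
The indices $t_i(k)$ are otherwise arbitrary. We put $D:=T+1$, and $x_k:=x_0$ for $k<0$.
\item[B1] $f$ is $\delta$-strongly convex with $\delta>0$.
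\item[B2] $h^\ast$ is $\gamma$-strongly convex with $\gamma>0$.
\end{enumerate}
Assumption B1 concerns only the sum, so no single $f_i$ has to be strongly convex. When B1 is not assumed, we set $\delta:=0$.

\subsection{Algorithms}
For $k\ge1$, the two methods compute $x_k$ by
\begin{align}
x_k&=\prox_{\sigma_{k-1}f}\left(x_{k-1}-\sigma_{k-1}K^Ty_{k-1}\right),\tag{AH}\label{AH}\\
x_k&=x_{k-1}-\sigma_{k-1}\sum_{i=1}^M\nabla f_i(x_{t_i(k)})-\sigma_{k-1}K^Ty_{k-1},\tag{AH-PIAG}\label{PIAG}
\end{align}
respectively. Both continue with
\begin{align*}
y_k=\prox_{\tau_kh^\ast}\left(y_{k-1}+\tau_kKx_k\right).
\end{align*}
The stepsizes are $\sigma_k=\sigma/w_k$ and $\tau_k=\tau w_k$ with $w_0=1$. For a parameter $\mu\ge0$ and $\beta:=\mu\sigma$, we consider the rules
\begin{align*}
\text{(R1)}\quad w_k=w_{k-1}+\beta,\qquad\qquad\text{(R2)}\quad w_k=\sqrt{w_{k-1}^2+2\beta w_{k-1}}.
\end{align*}
Rule (R2) says $\sigma_k=\sigma_{k-1}/\sqrt{1+2\mu\sigma_{k-1}}$, which is the rule of \cite{cp11}. For $\mu=0$, \eqref{PIAG} is the method of \cite[Section 3.3]{zpw}. Refreshing one component per iteration in cyclic order gives $T+1=M$. The output is
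\begin{align*}
(\bar x_N,\bar y_N):=\frac1{W_N}\sum_{k=1}^Nw_k(x_k,y_k),\qquad W_N:=\sum_{k=1}^Nw_k .
\end{align*}
Under (R2) we have $\beta-\Delta w_k=\beta\,\Delta w_k/(w_k+w_{k-1})$. Hence, for $\beta\le1$, both rules satisfy
\begin{equation}\label{weights}
\begin{gathered}
0\le\beta-\Delta w_k\le\min\{\beta/2,\ \beta^2/w_k\},\qquad w_k\ge1+\beta k/2,\\
W_N\ge N+\beta N^2/4,\qquad w_N^2\le1+2\beta W_N .
\end{gathered}
\end{equation}

\section{Convergence Analysis}
All proofs use normalized variables. Substitute $x=x^\star+\sqrt\sigma x'$, $y=y^\star+\sqrt\tau y'$ and $K'=\sqrt{\sigma\tau}K$, and define
\begin{align*}
F(x')&:=f(x)-f(x^\star)+\ip{K^Ty^\star}{x-x^\star},\\
H(y')&:=h^\ast(y)-h^\ast(y^\star)-\ip{Kx^\star}{y-y^\star},\\
F_i(x')&:=f_i(x)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{x-x^\star}\qquad\text{(under A2)}.
\end{align*}
We drop the primes. Up to an additive constant, $\cL=F(x)+\ip{Kx}{y}-H(y)$ with $\|K\|=\eta$. The algorithms keep their form, with stepsizes $1/w_k$ and $w_k$. The functions $F,H,F_i$ are nonnegative and vanish at $0$, and $F$ is $\sigma\delta$-strongly convex. Under A2 we have $F=\sum_iF_i$, where $F_i$ is $\ell_i$-smooth with $\ell_i:=\sigma L_i$, and we put $\ell:=\sigma L$.

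If $G$ is convex, $G\ge G(0)=0$ and $a\in\partial G(u)$, the subgradient inequality gives
\begin{align}
0\le G(u)\le\ip au,\qquad \ip av\le\big[\ip au-G(u)\big]+G(v)\quad\text{for all }v.\label{convex}
\end{align}

Suppose $\beta\le\min\{1,\sigma\delta\}$, and set
\begin{align*}
\xi_k:=w_kx_k,\qquad \zeta_k:=(\xi_k,y_k),\qquad\text{so that }\|\zeta_0\|^2=V_0 .
\end{align*}
Since $w_{k-1}\Delta x_k=\Delta\xi_k-(\Delta w_k)x_k$, both algorithms can be written as
\begin{equation}\label{system}
\Delta\xi_k+K^Ty_{k-1}+a_k+e_kx_k=0,\qquad \Delta y_k-K\xi_k+b_k=0,
\end{equation}
with $b_k\in w_k\partial H(y_k)$ and $|e_k|\le\beta$. The coupling terms no longer depend on the stepsizes. For \eqref{AH}, let $\Phi:=F-\frac\beta2\|\cdot\|^2$, which is convex and nonnegative. Then
\begin{align*}
a_k\in\partial\Phi(x_k),\qquad e_k=\beta-\Delta w_k,\qquad s_k:=\ip{a_k}{\xi_k}+\ip{b_k}{y_k}.
\end{align*}
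For \eqref{PIAG} with (R1), let $a_k^i:=\nabla F_i(x_{t_i(k)})$. Then
\begin{align*}
a_k=\sum_ia_k^i,\qquad e_k=-\beta,\qquad s_k:=w_k\sum_i\ip{a_k^i}{x_{t_i(k)}}+\ip{b_k}{y_k}.
\end{align*}
In both cases \eqref{convex} shows that every term of $s_k$ is nonnegative, and that for all $x,y$,
\begin{align}
w_kF(x)\ge w_k\ip{a_k}{x}-s_k,\qquad w_kH(y)\ge\ip{b_k}{y}-s_k,\qquad w_kH(y_k)\le s_k.\label{minorant}
\end{align}

The first lemma lists the quantities that must be bounded.

\begin{lemm}\label{lem:gap}
If $\sup_{k\ge0}\|\zeta_k\|^2$, $\sum_{k\ge1}s_k$ and $W_NF(\bar x_N)$ are all at most $E$, then for all $x,y$,
\begin{align*}
W_N\left[\cL(\bar x_N,y)-\cL(x,\bar y_N)\right]\le38E+\|x\|^2+\|y\|^2 .
\end{align*}
\end{lemm}
\textbf{Proof.}
Put $G(x):=F(x)+\ip{Kx}{\bar y_N}$. The bracket equals
\begin{align*}
F(\bar x_N)+H(\bar y_N)+\big[\ip{K\bar x_N}{y}-H(y)\big]-G(x).
\end{align*}
By \eqref{minorant} and convexity, $W_NH(\bar y_N)\le E$. By \eqref{system}, $\sum_{k=1}^Nb_k=W_NK\bar x_N-y_N+y_0$, so \eqref{minorant} yields
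\begin{align*}
W_N\big[\ip{K\bar x_N}{y}-H(y)\big]\le E+2\sqrt E\|y\|\le2E+\|y\|^2 .
\end{align*}
Summation by parts, \eqref{system} and \eqref{weights} give
\begin{align*}
\Big\|\sum_{k=1}^Nw_k(a_{k+1}+K^Ty_k)\Big\|\le(2w_N+\beta N)\sqrt E\le4w_N\sqrt E .
\end{align*}
Also $w_kF(x)\ge w_k\ip{a_{k+1}}x-s_{k+1}$, because $w_k\le w_{k+1}$. Hence $W_NG(x)\ge-E-4w_N\sqrt E\|x\|$ for every $x$. The function $G$ is $\beta$-strongly convex and $G(0)=0$, so $G(x)\ge2G(x/2)+\frac\beta4\|x\|^2$. Therefore
\begin{align*}
-W_NG(x)\le2E+4w_N\sqrt E\|x\|-\frac{\beta W_N}4\|x\|^2\le34E+\frac{w_N^2-2\beta W_N}{8}\|x\|^2 .
\end{align*}
The last coefficient is at most $1/8$ by \eqref{weights}. Adding the four bounds proves the lemma.
\qed

\medskip
The second lemma describes the linear part of \eqref{system}. Let
\begin{align*}
A:=\begin{pmatrix}I&0\\-K&I\end{pmatrix}.
\end{align*}
Then $\|A\|\le1+\eta$, and \eqref{system} reads $A^T\zeta_{k-1}-A\zeta_k=(a_k+e_kx_k,\,b_k)$. The form $\ip{Az}{z}\ge(1-\eta/2)\|z\|^2$ is the known invariant of unconstrained alternating updates \cite{bailey}.

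\begin{lemm}\label{lem:corr}
Let $(z_k)_{k\in\mathbb Z}$ be any square summable sequence in $\R^{d_1+d_2}$. Define
\begin{align*}
g_k:=A^Tz_{k-1}-Az_k,\qquad \Gamma_j:=\sum_k\ip{g_k}{z_{k-j}},\qquad \rho:=-\operatorname{Re}\big[(\widehat\Delta\,\widehat z)^\ast\,\widehat g\big].
\end{align*}
Then:
\begin{enumerate}
\item[\rm(i)] $\Gamma_j=-\Gamma_{1-j}$ for all $j$, and $\ip{g_k}{z_k+z_{k-1}}=\ip{Az_{k-1}}{z_{k-1}}-\ip{Az_k}{z_k}$.
\item[\rm(ii)] $\rho\ge|\widehat\Delta|\,(|\widehat\Delta|-\eta)\,\|\widehat z\|^2$.
\item[\rm(iii)] If $p$ is a real summable sequence and $\widehat p=\widehat\Delta\,q$ for a real function $q$, then
\begin{align*}
\frac1{2\pi}\int q\rho\,d\omega=-\sum_jp_j\Gamma_j .
\end{align*}
\end{enumerate}
\end{lemm}
\textbf{Proof.}
With $\Psi_j:=\sum_k\ip{Az_k}{z_{k-j}}$ we have $\Gamma_j=\Psi_{1-j}-\Psi_j$, which gives the first identity in (i). The second follows by expansion. Writing $z=(u,v)$, we have $-\widehat g=\widehat\Delta\,\widehat z+(e^{-\ii\omega}K^T\widehat v,\,-K\widehat u)$. The last vector has norm at most $\eta\|\widehat z\|$, which gives (ii). Statement (iii) is Parseval's identity for $\sum_k\ip{g_k}{(p*z)_k}$.
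\qed

\subsection{Accelerated convergence in the AH form}
We first show that, when $\eta^2<2$, a negative $\Gamma_1$ must be outweighed by the correlations at longer lags.

\begin{lemm}\label{lem:mult}
Let $\eta^2<2$. There are real numbers $m_1,m_2,\dots$, depending only on $\eta$, such that
\begin{align*}
\sum_{j\ge1}j|m_j|<\infty,\qquad\sum_{j\ge2}|m_j|<m_1,
\end{align*}
and $\sum_{j\ge1}m_j\Gamma_j\ge0$ for every sequence in Lemma \ref{lem:corr}.
\end{lemm}
\textbf{Proof.}
Choose $\varepsilon\in(0,\pi/2)$ with $2\sin(\pi/4-\varepsilon/2)\ge\eta$, and put $\theta_j:=j-\frac12$. Let $\varphi$ be the odd $4\pi$-periodic function that equals $(-\cos\omega)_+$ on $[0,2\pi]$. It is symmetric about $\pi$, so its Fourier series contains only the functions $\sin(\theta_j\omega)$. The coefficients are
\begin{align*}
-\frac2\pi\int_{\pi/2}^\pi\cos\omega\,\sin(\theta_j\omega)\,d\omega=\frac2\pi\,\frac{\sin(\theta_j\pi/2)}{1-\theta_j^2}.
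\end{align*}
Let $m(\omega)$ be the mean of $\varphi$ over $[\omega-\varepsilon,\omega+\varepsilon]$. Then
\begin{align*}
m(\omega)=\sum_{j\ge1}m_j\sin(\theta_j\omega),\qquad m_j:=\frac2\pi\,\frac{\sin(\theta_j\pi/2)}{1-\theta_j^2}\,\frac{\sin(\theta_j\varepsilon)}{\theta_j\varepsilon}=O(j^{-3}).
\end{align*}
We have $|\sin(\theta_j\pi/2)|=1/\sqrt2$ for all $j$. For $j\ge2$ we have $|\sin(\theta_j\varepsilon)|/\theta_j<\sin(\theta_1\varepsilon)/\theta_1$, since $|\sin nu|<n\sin u$ for $n\ge2$ and $0<u<\pi$. By telescoping,
\begin{align*}
\sum_{j\ge2}\frac1{\theta_j^2-1}=\frac43=\frac1{1-\theta_1^2}.
\end{align*}
Hence $\sum_{j\ge2}|m_j|<m_1$.

Now put $p_{1-j}:=m_j$ and $p_j:=-m_j$ for $j\ge1$. Then $\widehat p=\widehat\Delta\,q$ with $q(\omega)=m(\omega)/\sin(\omega/2)$. On $[-\pi,\pi]$ this function is nonnegative, and it vanishes for $|\omega|\le\pi/2-\varepsilon$. Elsewhere $|\widehat\Delta|\ge\eta$, so $q\rho\ge0$. Lemma \ref{lem:corr} gives $0\le-\sum_jp_j\Gamma_j=2\sum_{j\ge1}m_j\Gamma_j$.
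\qed

\begin{theo}\label{thm:ah}
Assume A1 and B1. Run \eqref{AH} with rule {\rm(R1)} or {\rm(R2)}, where $0<\mu\le\delta$, $\mu\sigma\le1$ and
\begin{align*}
\sigma\tau\|K\|^2<2 .
\end{align*}
There is a constant $C$, depending only on $\sigma\tau\|K\|^2$, such that for all $N\ge1$:
\begin{enumerate}
\item[\rm(i)] The iterates satisfy
\begin{align}
w_N^2\frac{\|x_N-x^\star\|^2}{\sigma}+\frac{\|y_N-y^\star\|^2}{\tau}\le CV_0 .\label{rate1}
\end{align}
In particular, $\|x_N-x^\star\|^2=O(1/N^2)$.
\item[\rm(ii)] The averages satisfy
\begin{align}
\mathcal G_{B_1\times B_2}(\bar x_N,\bar y_N)\le\frac{CV_0+\sup_{B_1\times B_2}V}{N+\mu\sigma N^2/4}.\label{rate2}
\end{align}
\end{enumerate}
\end{theo}
The restriction $\mu\sigma\le1$ only serves to make $C$ uniform. Since $\sigma_k\to0$, any run satisfies it after finitely many iterations, and the theorem applies from there on.

\medskip
\noindent\textbf{Proof.}
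Let $k_0\ge64$ be an integer, to be fixed in terms of $\eta$, and put $\kappa:=2/k_0$. By \eqref{weights}, $\beta/w_k\le2/k$ and $0\le e_k/w_k\le4/k^2$. Hence
\begin{align}
\frac{w_l}{w_k}\le1+\kappa|k-l|\quad(k,l>k_0),\qquad\sum_{k>k_0}\frac{e_k}{w_k}\le2\kappa .\label{slow}
\end{align}

\emph{Step 1: a damped trajectory.} To obtain a square summable sequence, we switch on a damping slowly and far in the future. This plays the role of the homotopy in \cite{megretski}. For $\Omega>0$, let
\begin{align*}
\epsilon_k:=0\quad(k\le k_0),\qquad\epsilon_k:=\frac{2}{\max\{1,\Omega-\kappa k\}}\quad(k>k_0).
\end{align*}
Then $\epsilon_k/\epsilon_l\le1+\kappa|k-l|$ for $k,l>k_0$. Add $\epsilon_k\xi_k$ and $\epsilon_ky_k$ to the two left-hand sides of \eqref{system}. The new inclusions are again proximal steps, and their solutions depend continuously on $\epsilon_k$ and $\zeta_{k-1}$. So for each fixed $k$, the damped $\zeta_k,a_k,b_k$ tend to the undamped ones as $\Omega\to\infty$. Until Step 4, these symbols refer to the damped trajectory.

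Taking inner products of the two equations with $\xi_k$ and $y_k$, and using \eqref{convex}, we get
\begin{align*}
\|\xi_k\|\le\frac{\|\xi_{k-1}\|+\eta\|y_{k-1}\|}{1+\epsilon_k},\qquad\|y_k\|\le\frac{\|y_{k-1}\|+\eta\|\xi_k\|}{1+\epsilon_k}.
\end{align*}
Eventually $\epsilon_k=2>\eta$, so $\zeta_k$ decays geometrically, and so do $a_k$ and $b_k$. These inequalities and \eqref{system} also give
\begin{align}
\|\zeta_k\|^2+s_k\le C(k_0)V_0\qquad(1\le k\le k_0).\label{start}
\end{align}

\emph{Step 2: convexity at all lags.} For $k>k_0$ put $v_k:=(a_k,b_k)+\epsilon_k\zeta_k$ and
\begin{align*}
U_k:=w_k\Phi(x_k)+w_kH(y_k)+\frac{\epsilon_k}2\|\zeta_k\|^2,\qquad U_k':=\ip{v_k}{\zeta_k}-U_k .
\end{align*}
For $k,l>k_0$, inequality \eqref{convex} gives
\begin{align*}
\ip{a_k}{\xi_l}&\le\frac{w_l}{w_k}\big[\ip{a_k}{\xi_k}-w_k\Phi(x_k)\big]+w_l\Phi(x_l),\\
\ip{b_k}{y_l}&\le\big[\ip{b_k}{y_k}-w_kH(y_k)\big]+\frac{w_k}{w_l}\,w_lH(y_l),\\
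\epsilon_k\ip{\zeta_k}{\zeta_l}&\le\frac{\epsilon_k}2\|\zeta_k\|^2+\frac{\epsilon_k}{\epsilon_l}\,\frac{\epsilon_l}2\|\zeta_l\|^2 .
\end{align*}
All terms on the right are nonnegative. Thus $U_k,U_k'\ge0$ and
\begin{align}
\ip{v_k}{\zeta_l}\le(1+\kappa|k-l|)(U_k'+U_l).\label{lags}
\end{align}

\emph{Step 3: the a priori bound.} Let
\begin{align*}
S:=\sum_{k>k_0}\ip{v_k}{\zeta_k}=\sum_{k>k_0}(U_k+U_k'),\qquad R:=\sup_{k>k_0}\|\zeta_k\|.
\end{align*}
Both are finite by Step 1. Apply Lemma \ref{lem:corr} with $z_k:=\zeta_k$ for $k>k_0$ and $z_k:=0$ otherwise. For $k>k_0$ we have $g_k=v_k+(e_kx_k,0)$, with the extra term $-A^T\zeta_{k_0}$ at $k=k_0+1$. For $n>k_0$, sum the second identity of Lemma \ref{lem:corr}(i) over $k>n$. By \eqref{slow} and \eqref{lags},
\begin{align*}
\tfrac14\|\zeta_n\|^2\le\ip{A\zeta_n}{\zeta_n}\le(2+\kappa)S+4\kappa R^2 .
\end{align*}
As $\kappa\le1/32$, this implies $R^2\le24S$.

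Put $\mathcal E:=3\|\zeta_{k_0}\|R+2\kappa R^2$. Again by \eqref{slow} and \eqref{lags}, we have $\Gamma_0\ge S-\mathcal E$, and $\Gamma_j\le(1+\kappa|j|)S+\mathcal E$ for every $j\in\mathbb Z$. The antisymmetry $\Gamma_j=-\Gamma_{1-j}$ turns these into
\begin{align*}
-\Gamma_1\ge S-\mathcal E,\qquad|\Gamma_j|\le(1+\kappa j)S+\mathcal E\quad(j\ge2).
\end{align*}
Let $\lambda:=m_1-\sum_{j\ge2}|m_j|>0$. Lemma \ref{lem:mult} yields
\begin{align*}
m_1(S-\mathcal E)\le\sum_{j\ge2}m_j\Gamma_j\le\Big(m_1-\lambda+\kappa\sum_{j\ge2}j|m_j|\Big)S+m_1\mathcal E .
\end{align*}
Fix $k_0$ so large that $\kappa\sum_jj|m_j|\le\lambda/2$ and $384\,m_1\kappa\le\lambda$. Then
\begin{align*}
S\le\frac{4m_1}\lambda\mathcal E\le\frac{12m_1}\lambda\|\zeta_{k_0}\|\sqrt{24S}+\frac S2 .
\end{align*}
Hence $S+R^2\le C\|\zeta_{k_0}\|^2$, where $C$ depends only on $\eta$.

\emph{Step 4: conclusion.} We have $s_k\le\ip{v_k}{\zeta_k}$ for $k>k_0$. Let $\Omega\to\infty$ in finite partial sums and use \eqref{start}. For the undamped iterates we obtain $\sup_k\|\zeta_k\|^2+\sum_ks_k\le CV_0$, which proves (i). By convexity of $\Phi$ and \eqref{weights},
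\begin{align*}
W_NF(\bar x_N)\le\sum_{k=1}^Nw_k\Phi(x_k)+\frac{\beta}{2W_N}\Big\|\sum_{k=1}^N\xi_k\Big\|^2\le\sum_ks_k+2\sup_k\|\zeta_k\|^2 .
\end{align*}
Statement (ii) now follows from Lemma \ref{lem:gap}.
\qed

\subsection{Sublinear and accelerated convergence with delays}
Ergodic rates are usually proved by bounding $\sum_k[\cL(x_k,y^\star)-\cL(x^\star,y_k)]$ and applying Jensen's inequality, as in \cite{cp11,zpw}. For \eqref{PIAG} this sum can grow linearly, even for $T=1$ and arbitrarily small stepsizes.

To see this in normalized variables, take $\mu=0$, an integer $n\ge5$, $K=2\sin(\pi/n)$, $H=0$ and $F(x)=\frac\ell2(x-\cos(2\pi/n))_+^2$. Without the gradient term, the recursion has the solution $x_k=\cos(2\pi(k+1)/n)$. Along it, $F'(x_k)=0$ unless $x_k=1$. A delay of one step at those moments makes this solution a trajectory of \eqref{PIAG}, and $F(x_k)=F(1)>0$ once in every $n$ iterations.

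So we can control $F_i$ only at the points where its gradient was taken. The next lemma recovers what we need from those points. It allows an arbitrary initial history, which will be used for the linear rate.

\begin{lemm}\label{lem:main}
There are absolute constants $c\in(0,1/4]$ and $C_0$ with the following property. Assume A1--A3, \eqref{cond} and $0\le\mu\le c\delta$. Run \eqref{PIAG} with rule {\rm(R1)} from arbitrary $x_{-T},\dots,x_0$ and $y_0$. In normalized variables, put $E_0:=\|\zeta_0\|^2+D\ell\max_{-T\le k\le0}\|x_k\|^2$. Then
\begin{align*}
\sup_{k\ge0}\|\zeta_k\|^2+\sum_{k\ge1}s_k+\sigma\delta\sum_{k\ge1}w_k\|x_k\|^2+\sup_{N\ge1}W_NF(\bar x_N)\le C_0E_0 .
\end{align*}
\end{lemm}
\textbf{Proof.}
Below, $C$ denotes absolute constants that do not depend on $c$, and $c$ is decreased finitely many times. Put
\begin{align*}
\alpha:=4(\eta+\ell),\qquad\nu_j:=1+\alpha|j|,\qquad\|p\|_\nu:=\sum_j\nu_j|p_j| .
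\end{align*}
Then $\beta\le\ell\le\alpha$, $D\alpha\le4c\le1$ and $w_k/w_l\le\nu_{k-l}$. Also $\nu_{j+n}\le\nu_j\nu_n$, so $\|p*p'\|_\nu\le\|p\|_\nu\|p'\|_\nu$.

Fix $N$. A tilde marks a sequence that has been set to zero outside $1\le k\le N$. Define the finite quantities
\begin{gather*}
S:=\sum_{k=1}^Ns_k,\qquad R:=\max_{0\le k\le N}\|\zeta_k\|,\qquad X:=\sum_{k=1}^Nw_k\|x_k\|^2,\\
Q_j:=\sum_{k=1}^N\Big(\sum_i|\ip{a_k^i}{\tilde\xi_{k-j}}|+|\ip{b_k}{\tilde y_{k-j}}|\Big),\qquad Q:=\sup_j\frac{Q_j}{\nu_j},\\
\Lambda:=S+R^2+\beta X+Q .
\end{gather*}
We use smoothness in two forms:
\begin{align}
\sum_{k=1}^N\Big(\sum_i\|a_k^i\|\Big)^2\le\ell S,\qquad F_i(u+v)\le2F_i(u)+\ell_i\|v\|^2 .\label{smooth}
\end{align}
The first follows from $\|a_k^i\|^2\le\ell_i\ip{a_k^i}{x_{t_i(k)}}$ and the Cauchy--Schwarz inequality. The second follows from the descent lemma and $\|\nabla F_i(u)\|^2\le2\ell_iF_i(u)$.

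Apply Lemma \ref{lem:corr} to $z=\tilde\zeta$. By \eqref{system},
\begin{align}
g=(\tilde a-\beta\tilde x,\ \tilde b)+o,\qquad o_1:=-A^T\zeta_0,\quad o_{N+1}:=A^T\zeta_N,\label{defect}
\end{align}
and all other $o_k$ vanish. Let $\Gamma_j'$ be the sum defining $Q_j$ with the absolute values removed. The Cauchy--Schwarz inequality gives
\begin{align}
|\Gamma_j-\Gamma_j'|\le\nu_j\beta X+4R^2,\qquad\text{hence}\qquad|\Gamma_j|\le4\nu_j\Lambda .\label{gamma}
\end{align}

\emph{Step 1: high frequencies.} Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define real sequences $\psi,p,p'$ by their transforms on $[-\pi,\pi]$:
\begin{align*}
\widehat\psi(\omega):=\chi(\omega/\alpha),\qquad\widehat p:=\widehat\Delta\,\widehat\psi,\qquad\widehat{p'}:=\widehat\Delta\,\frac{\alpha(1-\widehat\psi)}{|\widehat\Delta|^2}.
\end{align*}
If $u$ is $\psi$, $p/\alpha$ or $p'$, then $\widehat u$ is smooth and periodic, and $|\widehat u|+\alpha^2|\partial_\omega^2\widehat u|\le C\min\{1,\alpha/|\omega|\}$. The Cauchy--Schwarz inequality and Parseval's identity give
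\begin{align*}
\|u\|_\nu^2\le\sum_j\frac{\nu_j^2}{1+\alpha^4j^4}\sum_j(1+\alpha^4j^4)u_j^2\le\frac C\alpha\int\big(|\widehat u|^2+\alpha^4|\partial_\omega^2\widehat u|^2\big)d\omega\le C .
\end{align*}
So $\|\psi\|_\nu\le C$, $\|p\|_\nu\le C\alpha$ and $\|p'\|_\nu\le C$.

Let $\zeta^\sharp=(\xi^\sharp,y^\sharp):=\tilde\zeta-\psi*\tilde\zeta$. Wherever $\widehat\psi\ne1$ we have $|\widehat\Delta|\ge2\alpha/\pi\ge2\eta$, and so $\rho\ge\frac12|\widehat\Delta|^2\|\widehat z\|^2$. Use Lemma \ref{lem:corr}(iii) with $q=\alpha(1-\widehat\psi)/|\widehat\Delta|^2$ and with $q=1-\widehat\psi$. Since $1-\widehat\psi\ge(1-\widehat\psi)^2$, estimate \eqref{gamma} gives
\begin{align}
\frac\alpha2\|\zeta^\sharp\|_2^2&\le-\sum_jp_j'\Gamma_j\le C\Lambda,\label{high1}\\
\frac12\|\Delta\zeta^\sharp\|_2^2&\le\Gamma_1-\Gamma_0+\sum_jp_j\Gamma_j\le-2\Gamma_0+C\alpha\Lambda .\label{high2}
\end{align}

\emph{Step 2: a sampling identity.} We have $\Delta\tilde\xi=p*\tilde\xi+\Delta\xi^\sharp$. Summing this over the indices $n$ with $t_i(k)<n\le k$ gives, for $1\le k\le N$,
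\begin{align}
\xi_k=\tilde\xi_{t_i(k)}+\sum_{l=1}^NP^i_{kl}\,\xi_l+r_k^i,\qquad P^i_{kl}:=\sum_{t_i(k)<n\le k}p_{n-l}.\label{sampling}
\end{align}
Here $|P^i_{kl}|\le\bar p_{k-l}$ and $\|r_k^i\|\le r_k$, with the majorants
\begin{align*}
\bar p_j:=\sum_{n=0}^T|p_{j-n}|,\qquad r_k:=\sum_{n=0}^T\|\Delta\xi^\sharp_{k-n}\| ,
\end{align*}
which do not depend on $i$. We claim that
\begin{align}
\|\bar p\|_\nu\le Cc\le\tfrac14,\qquad\|r\|_2^2\le CD\Lambda .\label{majorants}
\end{align}
The first bound holds for small $c$ because $\|\bar p\|_\nu\le2D\|p\|_\nu$. For the second, \eqref{defect} gives $\Delta\tilde\xi_k=-K^T\tilde y_{k-1}-\tilde a_k+\beta\tilde x_k-o_k^x$, where $o^x$ is the first block of $o$. Apply the map $v\mapsto v-\psi*v$, which has norm at most $1$ on $\ell^2$ and at most $C$ on $\ell^1$. By \eqref{smooth} and \eqref{high1}, we get $\Delta\xi^\sharp=u+u'$ with
\begin{align*}
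\|u\|_2\le\eta\|y^\sharp\|_2+\sqrt{\ell S}+\beta\sqrt X\le C\sqrt{\alpha\Lambda},\qquad\|u'\|_1\le CR .
\end{align*}
Young's convolution inequality gives $\|r\|_2\le D\|u\|_2+\sqrt D\|u'\|_1$. Since $D\alpha\le1$, the claim follows.

By \eqref{smooth}, \eqref{sampling} and \eqref{majorants}, for every $j$,
\begin{align}
\sum_k\sum_i\big|\ip{a_k^i}{\xi_{k-j}-\tilde\xi_{t_i(k-j)}}\big|\le\sum_n\bar p_nQ_{j+n}+\sqrt{\ell S}\,\|r\|_2\le C\sqrt c\,\nu_j\Lambda,\label{replace}
\end{align}
where $k$ runs over the indices for which both $k$ and $k-j$ lie in $[1,N]$.

\emph{Step 3: the bound on $Q$.} Let $1\le k,l\le N$. By \eqref{convex},
\begin{align*}
\ip{a_k^i}{x_{t_i(l)}}\le\ip{a_k^i}{x_{t_i(k)}}+\ip{a_l^i}{x_{t_i(l)}},\qquad\ip{b_k}{y_l}\le\ip{b_k}{y_k}+\frac{w_k}{w_l}\ip{b_l}{y_l}.
\end{align*}
Since $\tilde\xi_{t_i(l)}=\tilde w_{t_i(l)}x_{t_i(l)}$ and $0\le\tilde w_{t_i(l)}\le w_l$, it follows that
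\begin{align*}
\sum_i\ip{a_k^i}{\tilde\xi_{t_i(l)}}_++\ip{b_k}{y_l}_+\le\nu_{k-l}(s_k+s_l).
\end{align*}
Let $Q_j^+$ be defined like $Q_j$, with positive parts in place of absolute values. Then \eqref{replace} gives $Q_j^+\le\nu_j(2S+C\sqrt c\,\Lambda)$. Convexity does not control the negative parts, but the antisymmetry of $\Gamma$ does:
\begin{align*}
Q_j=2Q_j^+-\Gamma_j'\le2Q_j^++Q_{1-j}^++|\Gamma_j-\Gamma_j'|+|\Gamma_{1-j}-\Gamma_{1-j}'| .
\end{align*}
With \eqref{gamma} and $\nu_{1-j}\le2\nu_j$, we obtain
\begin{align}
Q\le C\left(S+R^2+\beta X+\sqrt c\,\Lambda\right).\label{Qbound}
\end{align}

\emph{Step 4: strong convexity of the sum.} We construct one sequence that is, up to a remainder, a nonnegative combination of the samples of every component. Let $\bar P:=(\bar p_{k-l})_{1\le k,l\le N}$ and $Z:=(I-2\bar P)^{-1}=\sum_{n\ge0}(2\bar P)^n$. Matrix inequalities are understood entrywise. We have $0\le Z_{kl}\le\bar z_{k-l}$, where $\bar z:=\sum_{n\ge0}(2\bar p)^{*n}$ satisfies $\|\bar z\|_\nu\le2$. Moreover $Z\bar P=(Z-I)/2\le Z/2$, so $|Z(P^i)^n|\le2^{-n}Z$. Therefore
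\begin{align*}
Z^i:=Z(I-P^i)^{-1}=Z+\sum_{n\ge1}Z(P^i)^n\qquad\text{satisfies}\qquad0\le Z^i\le2Z .
\end{align*}
Put $\xi':=Z\xi$, where $\xi=(\xi_1,\dots,\xi_N)$. By \eqref{sampling}, for every $i$,
\begin{align*}
\frac{\xi_k'}{4w_k}=\sum_{l=1}^N\frac{Z^i_{kl}\,\tilde w_{t_i(l)}}{4w_k}\,x_{t_i(l)}+\frac1{4w_k}\sum_{l=1}^NZ^i_{kl}\,r_l^i .
\end{align*}
The coefficients in the first sum are nonnegative and add up to at most $\|\bar z\|_\nu/2\le1$. Apply \eqref{smooth}, then the convexity of $F_i$ with $F_i(0)=0$, and sum over $i$. Since $w_l\sum_iF_i(x_{t_i(l)})\le s_l$, we get
\begin{align*}
\frac{\sigma\delta}{32}\,\frac{\|\xi_k'\|^2}{w_k}\le w_kF\Big(\frac{\xi_k'}{4w_k}\Big)\le(\bar z*\tilde s)_k+\frac\ell4(\bar z*r)_k^2 .
\end{align*}
The sum of the right side over $k$ is at most $2S+\ell\|r\|_2^2\le C\Lambda$. In the norm $(\sum_k\|v_k\|^2/w_k)^{1/2}$, the matrix $\bar P$ has operator norm at most $\|\bar p\|_\nu\le1/4$. As $\xi=(I-2\bar P)\xi'$ and $X=\sum_{k=1}^N\|\xi_k\|^2/w_k$, we conclude that
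\begin{align}
\sigma\delta X\le C\Lambda,\qquad\text{hence}\qquad\beta X\le Cc\,\Lambda .\label{Xbound}
\end{align}
For small $c$, \eqref{Qbound} and \eqref{Xbound} imply
\begin{align}
\Lambda\le C(S+R^2).\label{Lambda}
\end{align}

\emph{Step 5: closing the estimate.} By \eqref{defect},
\begin{align*}
\Gamma_0=\sum_{k=1}^N\big(\ip{a_k}{\xi_k}+\ip{b_k}{y_k}\big)-\beta X-\ip{A^T\zeta_0}{\zeta_1}.
\end{align*}
If $t_i(k)\ge1$, then $w_{t_i(k)}\ge w_k/2$. The pairs $(k,i)$ with $t_i(k)\le0$ have $k\le D$ and $w_k\le2$, so they contribute at most $2E_0$ to $S$. Using \eqref{replace} with $j=0$ and \eqref{Xbound}, we find
\begin{align*}
\Gamma_0\ge\tfrac12S-E_0-2\sqrt{E_0}\,R-C\sqrt c\,\Lambda .
\end{align*}
Next, $\Delta\zeta^\sharp_{N+1}=-\zeta_N-(p*\tilde\zeta)_{N+1}$, so $\|\zeta_N\|^2\le2\|\Delta\zeta^\sharp\|_2^2+C\alpha^2R^2$. Insert both bounds into \eqref{high2} and use \eqref{Lambda}. For small $c$,
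\begin{align*}
S+\|\zeta_N\|^2\le C\sqrt c\,(S+R^2)+C\sqrt{E_0}\,R+CE_0\le\tfrac14(S+R^2)+CE_0 .
\end{align*}
This holds for every horizon, and $R$ is nondecreasing in $N$. Taking the maximum of $\|\zeta_n\|^2$ over $n\le N$ gives $R^2\le\frac14R^2+CE_0$. Hence $R^2$, $S$, $\Lambda$ and $\sigma\delta X$ are all at most $CE_0$, uniformly in $N$.

\emph{Step 6: the value at the average.} Let $\lambda_l^i$ be the sum of the $l$-th column of $(I-P^i)^{-1}$. By \eqref{majorants}, $|\lambda_l^i-1|\le\sum_{n\ge1}4^{-n}=1/3$. By \eqref{sampling} and the definition of $\lambda_l^i$,
\begin{align*}
W_N\bar x_N=\sum_{l=1}^N\lambda_l^i\big(\tilde w_{t_i(l)}x_{t_i(l)}+r_l^i\big),\qquad W_N=\sum_{l=1}^N\lambda_l^i\big(w_l-(P^iw)_l\big).
\end{align*}
Now $\sum_l|(P^iw)_l|\le D\|p*\tilde w\|_1=D\|\psi*\Delta\tilde w\|_1\le CDw_N$. Hence $\sum_l\lambda_l^i\tilde w_{t_i(l)}\le W':=W_N+CDw_N$ for all $i$. Write
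\begin{align*}
\bar x_N=\sum_{l=1}^N\frac{\lambda_l^i\tilde w_{t_i(l)}}{W'}\,x_{t_i(l)}+v^i,\qquad v^i:=\frac1{W'}\sum_{l=1}^N\lambda_l^ir_l^i+\Big(1-\frac{W_N}{W'}\Big)\bar x_N .
\end{align*}
The coefficients of the points $x_{t_i(l)}$ are nonnegative and add up to at most $1$. Under (R1) we have $W_N\ge Nw_N/2$, so $\|\bar x_N\|\le2R/w_N$. Also $(1-W_N/W')^2\le CDw_N/W_N$ and $N\le W_N$. With \eqref{majorants}, this gives $\|v^i\|^2\le CDE_0/W_N$. By \eqref{smooth} and convexity,
\begin{align*}
W_NF(\bar x_N)\le\tfrac83S+C\ell DE_0\le CE_0 .
\end{align*}
Letting $N\to\infty$ in the bounds of Step 5 completes the proof.
\qed

\begin{theo}\label{thm:delay}
There are absolute constants $c,C>0$ such that the following holds. Assume A1--A3. Run \eqref{PIAG} with rule {\rm(R1)}, where $0\le\mu\le c\delta$ and
\begin{align*}
(T+1)\left(\sqrt{\sigma\tau}\|K\|+\sigma L\right)\le c .
\end{align*}
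Then \eqref{rate1} and \eqref{rate2} hold for all $N\ge1$.

In particular, let $K\ne0$. Suppose that $x_0$ and $B_1$ lie within distance $R_x>0$ of $x^\star$, and that $y_0$ and $B_2$ lie within distance $R_y>0$ of $y^\star$. Then:
\begin{enumerate}
\item[\rm(i)] For $\mu=0$, $\sigma=\frac{cR_x}{2(T+1)(LR_x+\|K\|R_y)}$ and $\tau=\frac{cR_y}{2(T+1)\|K\|R_x}$,
\begin{align*}
\mathcal G_{B_1\times B_2}(\bar x_N,\bar y_N)\le C\,\frac{(T+1)\left(LR_x^2+\|K\|R_xR_y\right)}{N}.
\end{align*}
\item[\rm(ii)] Under B1, for $\mu=c\delta$, $\sigma=\frac{c}{2(T+1)L}$ and $\tau=\frac{cL}{2(T+1)\|K\|^2}$,
\begin{align*}
\delta\|x_N-x^\star\|^2+\mathcal G_{B_1\times B_2}(\bar x_N,\bar y_N)\le C\,\frac{(T+1)^2\left(L^2R_x^2+\|K\|^2R_y^2\right)}{\delta N^2}.
\end{align*}
\end{enumerate}
\end{theo}
\textbf{Proof.}
Since $x_k=x_0$ for $k<0$, we have $E_0\le2V_0$. Lemma \ref{lem:main} gives \eqref{rate1}, and together with Lemma \ref{lem:gap} it gives \eqref{rate2}. The stepsizes in (i) and (ii) make each of the two terms in \eqref{cond} at most $c/2$. Substituting them and enlarging $C$ yields the stated bounds.
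\qed

\subsection{Linear convergence}
When both $f$ and $h^\ast$ are strongly convex, constant stepsizes suffice.

\begin{theo}\label{thm:linear}
There are absolute constants $c,C>0$ such that the following holds. Assume A1--A3, B1, B2 and \eqref{cond}, and run \eqref{PIAG} with $\mu=0$. Then
\begin{align*}
V(x_N,y_N)\le CV_0\exp\left(-\frac{\min\{\sigma\delta,\tau\gamma\}}{C}\,N\right).
\end{align*}
For suitable $\sigma$ and $\tau$, and any $\varepsilon\le1/2$, we have $V(x_N,y_N)\le\varepsilon V_0$ after
\begin{align*}
O\left((T+1)\Big(\frac L\delta+\frac{\|K\|}{\sqrt{\delta\gamma}}\Big)\log\frac1\varepsilon\right)
\end{align*}
iterations.
\end{theo}
\textbf{Proof.}
Put $\lambda:=\min\{\sigma\delta,\tau\gamma\}$ and $E_n:=\|\zeta_n\|^2+D\ell\max_{n-T\le k\le n}\|x_k\|^2$. Here $\zeta_k=(x_k,y_k)$, and $s_k\ge\tau\gamma\|y_k\|^2$ by B2. The stepsizes are constant, so Lemma \ref{lem:main} applies from any time $n$:
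\begin{align}
\sup_{k\ge n}\|\zeta_k\|^2+\lambda\sum_{k>n}\|\zeta_k\|^2\le C_0E_n .\label{restart}
\end{align}
Decrease $c$ so that $cC_0\le1/4$. Then $E_k\le\|\zeta_k\|^2+E_n/4$ for $k\ge n+D$. By \eqref{restart}, any $\lceil4C_0/\lambda\rceil$ consecutive indices $k>n$ include one with $\|\zeta_k\|^2\le E_n/4$. Since $D\le1/\ell\le1/\lambda$, there is an index $n'\in(n,n+C/\lambda]$ with $E_{n'}\le E_n/2$. Iterating this and using \eqref{restart} proves the first claim.

For the second, take $\sigma=\lambda/\delta$ and $\tau=\lambda/\gamma$ with $\lambda=c\,D^{-1}\big(L/\delta+\|K\|/\sqrt{\delta\gamma}\big)^{-1}$.
\qed

\subsection{Necessity of the stepsize conditions}

\begin{theo}\label{thm:sharp}
Consider rule {\rm(R1)}.
\begin{enumerate}
\item[\rm(i)] Let $\eta^2>2$, $\sigma=\tau=1$ and $\mu=\delta\in(0,1]$. On $\R^3$ take $f=\frac\delta2\|\cdot\|^2$, $h=\|\cdot\|_\infty$ and $K=\eta I$, and let $B_1,B_2$ be the unit ball. There is a starting point for \eqref{AH} such that, for all $N$, every convex combination of the iterates up to time $N$ has gap at least $(\eta^2/2-1)/(1+\delta N)$.
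\item[\rm(ii)] Let $T\ge1$, $\sigma,\tau,L>0$ and $\mu\ge0$ be arbitrary. On $\R$ take $f(x)=\frac L2x^2$ and $h^\ast=0$. There are a scalar $K$ with $(T+1)\sqrt{\sigma\tau}|K|\le3\pi/2$, delays satisfying A3 and a starting point for which \eqref{PIAG} is unbounded.
\item[\rm(iii)] If $\mu=0$ and $(T+1)\sigma L>2$, then \eqref{PIAG} can be unbounded for the same $f$ and $h^\ast$ with $K=0$.
\end{enumerate}
\end{theo}
\textbf{Proof.}
(i) The origin is a saddle point, and $h^\ast$ is the indicator of the unit $\ell_1$-ball. In \eqref{system} we have $a_k=0$ and $e_k=0$. Identify $\R^3$ with $\mathbb C\times\R$, put $t:=\eta^2/2-1$, and set
\begin{align*}
y_k=(\ii^k,0),\qquad\eta\,\xi_k=\big((1+t)(1+\ii)\ii^k,\ t\big),\qquad b_k=t\big((1+\ii)\ii^k,\ 1\big).
\end{align*}
Then $\Delta\xi_k=-\eta y_{k-1}$ and $\Delta y_k-\eta\xi_k+b_k=0$. Since $\ip{b_k}{y_k}=t=\|b_k\|_\infty$, the vector $b_k$ is normal to the $\ell_1$-ball at $y_k$. So this is a trajectory of \eqref{AH}. The third coordinate of $\eta x_k$ is $t/w_k$. Any convex combination $(x,y)$ of the iterates up to time $N$ therefore satisfies $\cL(x,(0,0,1))-\cL(0,y)\ge t/w_N$.

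(ii) In normalized variables, take $K=2\sin(\omega/2)$ with $\omega:=3\pi/(2D)\in(0,\pi)$. Refresh the gradient only at multiples of $D$, that is, $t_1(k)=D\lfloor(k-1)/D\rfloor$. Without the gradient term, iteration $k$ acts on $(x,y)$ by a product $J_k$ of two shears. For a multiple $n$ of $D$, put $Y_j:=J_{n+j}\cdots J_{n+1}$ and $Y_0:=I$. Then
\begin{align*}
\binom{x_{n+D}}{y_{n+D}}=Y_D\left[\binom{x_n}{y_n}-\ell x_n\sum_{j=0}^{D-1}\frac1{w_{n+j}}Y_j^{-1}\binom10\right].
\end{align*}
Since $\det Y_j=1$, we have $(Y_j^{-1})_{11}=(Y_j)_{22}$, and the determinant of this linear map is
\begin{align*}
1-\ell\sum_{j=0}^{D-1}\frac{(Y_j)_{22}}{w_{n+j}}.
\end{align*}
Conjugation by $\operatorname{diag}(w_n,1)$ does not change $(Y_j)_{22}$, and $w_{n+j}/w_n\to1$ as $n\to\infty$. Hence $(Y_j)_{22}$ tends to its value for constant stepsizes, which is $\cos((j+\frac12)\omega)/\cos(\omega/2)$. These values sum to $\sin(D\omega)/\sin\omega\le-1$. So the determinant is at least $1+\ell/(2w_n)$ for large $n$. The sum of $1/w_n$ over the multiples of $D$ diverges, so the product of the determinants is unbounded, provided that none of the finitely many earlier factors vanishes.

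Each factor is a polynomial in $K$. It is nonconstant, since $(Y_j)_{22}$ has degree exactly $2j$ and $D\ge2$. So only countably many values of $K$ make some factor vanish. If necessary, we decrease $\omega$ slightly to avoid them while keeping $\sin(D\omega)/\sin\omega<-1/2$. Then one of the starting points $(1,0)$ and $(0,1)$ has an unbounded trajectory.

(iii) With the same delays, $x_{n+D}=(1-D\sigma L)x_n$.
\qed

\medskip
Part (ii) holds however small $\sigma L$ is. By contrast, \eqref{old} lets the extrapolated method keep $\sqrt{\sigma\tau}\|K\|$ close to $1$ when $\sigma L$ is small. Under delays, extrapolation thus permits a larger coupling stepsize, although it is not needed for any of the three rates in $N$.

\section{Conclusion}
We proved that the Arrow--Hurwicz method attains the accelerated rate $O(1/N^2)$ when $\sigma\tau\|K\|^2<2$, in particular with the stepsize rule of Chambolle and Pock. With incremental aggregated gradients, the method without extrapolation attains the sublinear, accelerated and linear rates of the extrapolated full-gradient method, slowed by a factor of order $T+1$. Its stepsize condition cannot be improved beyond a constant.

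Some questions remain. Our absolute constants are not optimized, and the best constant in \eqref{cond} is unknown. The threshold $2$ is shown to be sharp only for rule (R1) with $\mu=\delta$, and the case $\sigma\tau\|K\|^2=2$ is not covered.

\end{document}
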